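# On the optimality of uniform sampling in high-order regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bayesian view of regularization attaches a variance to every value of the restored function. Keren and Nissenboim proposed placing the samples so as to minimize the integral of this variance, and computed a few such placements numerically. This paper solves the problem on the line when the roughness term involves a derivative of sufficiently high order $m$. There is an absolute constant $m_0$ such that, for every $m\ge m_0$ and every noise level, including zero, equally spaced points are the unique minimizer, up to translation, among periodic sampling sets of a given density. The period is arbitrary. For the same orders, equal spacing on an interval is optimal up to a boundary correction, and the sharp asymptotic constant is obtained for the $L_2$ recovery of $(m-1)$-fold integrated Brownian motion from point values. The proof attaches a substitute for the sine function to each sampling set. The constant $m_0$ is not computed, and low orders, including the cubic spline, are not covered.

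## 1. Uncertainty and sampling

Suppose a function on $[0,1]$ is measured at $x_1,\dots,x_l$ and restored by minimizing $\sum_i[f(x_i)-y_i]^2+\lambda\int_0^1[f^{(m)}]^2$. When the cost is read as a negative log-probability, the variance of $f(x)$ is

$$V_x=\frac12\sup_f\frac{f(x)^2}{\sum_i f(x_i)^2+\lambda\int_0^1[f^{(m)}]^2}.\tag{1}$$

For $m=2$ this is theorem 2 of [5]. Section 6 of that paper asks which points minimize the *overall uncertainty* $\int_0^1V_x\,dx$, and tabulates answers for $l\le4$. They depend considerably on $\lambda$, and sometimes the same point is measured twice.

With so few points, every point is close to the boundary. This leaves the basic question open: away from the boundary, can clustering, repetition or any other pattern do better than equal spacing? The difficulty is that the variance involves the inverse of a matrix which couples all the points. It is neither a sum over gaps nor a sum over pairs.

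### 1.1. The problem on the line

Choose the unit of length so that the density of the samples is one. A *sampling set* is a multiset $X=\{x_j\}\subset\mathbb R$ with some integer period $n$ and with $n$ points per period. The mean of a periodic function is denoted by $\langle\cdot\rangle$. For a measurement precision $\alpha\in(0,\infty]$, let

$$V(x)=\sup_{f\in H^m(\mathbb R)}\frac{f(x)^2}{\int[f^{(m)}]^2+\alpha\sum_jf(x_j)^2},\qquad T_\alpha(X)=\langle V\rangle .$$

The value $\alpha=\infty$ stands for exact measurements. In that case $f$ must vanish on $X$ and the sum is omitted. Put

$$S(\omega)=\omega^{-2m},\qquad N(\omega)=\sum_{k\in\mathbb Z}S(\omega+2\pi k),\qquad
\tau_m(\alpha)=\frac1{2\pi}\int_{\mathbb R}\Big(S-\frac{S^2}{N+1/\alpha}\Big)d\omega .$$

**Theorem 1.** *There is an absolute constant $m_0$ such that, for every integer $m\ge m_0$, every $\alpha\in(0,\infty]$ and every sampling set $X$,*

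$$T_\alpha(X)\ge\tau_m(\alpha).$$

*Equality holds if and only if $X$ is a translate of $\mathbb Z$.*

The proof occupies sections 3–6. Section 7 returns to the interval.

## 2. Previous work

### 2.1. Sampling designs for random processes

For estimating an *integral*, Ritter [10] proved that regular designs are asymptotically optimal for every integer smoothness, extending work of Sacks and Ylvisaker. The underlying extremal problem is that of optimal quadrature [16], which concerns a single functional.

For recovering the *whole function* in $L_2$, asymptotically optimal designs are known for processes of Brownian smoothness, which corresponds to $m=1$ [7, 14]. Exact results for first-order kernels appear in [12] and [15]. For smoother processes, Speckman [13] studied the error along regular designs, and the optimal order of the error is known; see [11]. Bachoc [1] observed numerically that perturbing a grid increases the prediction error for Matérn processes. I know of no published sharp lower bound over all designs for exact measurements and $m\ge2$.

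### 2.2. Extremal problems for lattices

Künsch, Agrell and Hamprecht [6] compare lattices with one another by means of aliasing formulas such as the one for $\tau_m$. Cohn and Kumar [2] prove optimality among all configurations for pair energies. Section 6 borrows their general strategy of bounding by a linear expression which is tangent at the candidate optimum.

Blaschke products are the classical extremal functions in the optimal recovery of analytic functions [3, 8]. Here they are applied to a space of finite smoothness, in a strip whose width is proportional to $m$.

## 3. Mathematical analysis of the overall uncertainty

Throughout sections 3–6, $m$ is large and $c,C$ are positive absolute constants. The notation $A\lesssim B$ means $A\le m^CB$. All estimates, including $o(1)$ as $m\to\infty$, are uniform in $X$ and in $\alpha$ over the range being considered. Doubling the period if necessary, $n$ is taken to be even.

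### 3.1. A variational formula

Write $\mu=\sum_j\delta_{x_j}$ and $e_\omega(x)=e^{i\omega x}$. Let $A(D)$ denote the Fourier multiplier with symbol $A$. Let $\mathcal H_\theta$ be the space of products of $e_\theta$ with locally square integrable $n$-periodic functions, and put

$$(f,g)=\langle\bar fg\rangle,\qquad (f,g)_m=(f^{(m)},g^{(m)}),\qquad q(g)=(g,g)_m+\alpha\langle\mu|g|^2\rangle .$$

The posterior covariance $G_\alpha$ acts on each $\mathcal H_\theta$, where it is characterized by

$$(\psi,G_\alpha\psi)=\max_g\{2\operatorname{Re}(\psi,g)-q(g)\}.\tag{2}$$

For $\alpha=\infty$, the maximum is over $g$ vanishing on $X$. Since $V$ is the diagonal of the kernel of $G_\alpha$, the Floquet decomposition [9, section XIII.16] gives

$$T_\alpha(X)=\frac1{2\pi}\int_0^{2\pi/n}\operatorname{tr}(G_\alpha|\mathcal H_\theta)\,d\theta=\frac1{2\pi}\int_{\mathbb R}(e_\omega,G_\alpha e_\omega)\,d\omega .\tag{3}$$

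Every choice of trial functions in (2) therefore bounds $T_\alpha(X)$ from below.

### 3.2. Uniform sampling

Define

$$\chi=\frac{\alpha N}{1+\alpha N},\qquad \nu=\frac S{1+\alpha N},\qquad b=\frac{\pi^{2m}}\alpha ,$$

with $\chi=1$ and $\nu=b=0$ when $\alpha=\infty$. The function $N$ is even, $2\pi$-periodic, convex on $(0,2\pi)$, and at least $\pi^{-2m}$. Hence $\chi$ is even, periodic and non-increasing on $[0,\pi]$.

For $X=\mathbb Z$ and $\omega\notin2\pi\mathbb Z$, Poisson summation shows that

$$G_\infty e_\omega=S(\omega)e_\omega-\frac{S(\omega)}{N(\omega)}\sum_kS(\omega+2\pi k)e_{\omega+2\pi k},\qquad G_\alpha e_\omega=\nu e_\omega+\chi G_\infty e_\omega .\tag{4}$$

Thus $T_\alpha(\mathbb Z)=\tau_m(\alpha)$.

The first function in (4) is a combination of the functions $e_\omega(e_{2\pi k}-1)$. Dividing each of these by $2i\sin\pi x$ gives

$$G_\infty e_\omega=2i\sin(\pi x)\sum_{l\ \mathrm{odd}}r_l(\omega)e_{\omega+\pi l},\qquad
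r_l(\omega)=-\operatorname{sgn}(l)\frac{S(\omega)}{N(\omega)}\sum_{k:\,2k/l>1}S(\omega+2\pi k).\tag{5}$$

Now let $X$ be arbitrary and let $g$ vanish on $X$. Since $1-\nu\omega^{2m}=\chi$, the trial function $\nu e_\omega+\chi g$ for $\psi=e_\omega$ has the value

$$2\nu-\nu^2(\omega^{2m}+\alpha)+\chi^2\{2\operatorname{Re}(e_\omega,g)-(g,g)_m\}\tag{6}$$

in (2). The first two terms do not depend on $X$, and are absent when $\alpha=\infty$. Maximizing over $g$, and using (4) for the lattice,

$$T_\alpha(X)-\tau_m(\alpha)\ge F(X)-F(\mathbb Z),\qquad F(X)=\frac1{2\pi}\int\chi^2\,(e_\omega,G_\infty e_\omega)\,d\omega .\tag{7}$$

## 4. A sine function for an arbitrary sampling set

To use (5) for a general $X$, substitutes are needed for $\sin\pi x$ and $e^{i\pi x}$.

### 4.1. The construction

Put

$$a=\frac m\pi,\qquad s(\xi)=\frac{\sinh(m+a\xi)}{\sinh 2m},\qquad P(x)=\frac1{2a\cosh(\pi x/2a)} .$$

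Note that $s(\pi)=1$ and $s(-\pi)=0$. The function $P$ is a probability density with Fourier transform $1/\cosh a\xi$.

**Lemma 1.** *There are a smooth real $n$-periodic function $\Theta$, whose zeros with multiplicity are $X$, and a smooth increasing function $\varphi$ with $\varphi(x+n)=\varphi(x)+\pi n$, such that $Y=2i\Theta$ and $u=e^{i\varphi}$ satisfy*

$$u=s(D)Y,\qquad \bar u=-s(-D)Y,\tag{8}$$

$$\pi\,P*\mu=\varphi'\sum_{k\in\mathbb Z}\frac{u^{2k}}{\cosh 2km}.\tag{9}$$

*For $X=\mathbb Z$ they are $\Theta=\sin\pi x$ and $\varphi=\pi x$.*

**Proof.** The function $\tanh(\pi z/4a)$ maps the strip $|\operatorname{Im}z|<a$ onto the unit disk. Let

$$B_X(z)=\prod_j\pm\tanh\frac{\pi(z-x_j)}{4a},$$

with signs chosen so that the factors tend to 1. This product is analytic on the closed strip, $n$-periodic, real on $\mathbb R$ and unimodular on the boundary. Logarithmic differentiation gives $B_X(x-ia)=e^{i\Phi_X(x)}$ with $\Phi_X'=\pi P*\mu$.

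The function $\sin\pi z$ maps the strip onto the interior of an ellipse, and boundary to boundary. Let $\Gamma$ be a conformal map of the disk onto this interior with $\Gamma(0)=0$ and $\Gamma'(0)$ real. It is real on the real axis and extends analytically across the circle.

The quotient $\Gamma^{-1}(\sin\pi z)/B_{\mathbb Z}(z)$ is periodic, zero-free and unimodular on the boundary. Hence it is constant, and equal to $\pm1$. Choose the sign of $\Gamma'(0)$ so that $\Gamma\circ B_{\mathbb Z}=\sin\pi z$.

Define $\Theta=\Gamma\circ B_X$ and $\varphi=\pi\Phi_{\mathbb Z}^{-1}\circ\Phi_X$. Differentiating $\Phi_X=\Phi_{\mathbb Z}(\varphi/\pi)$ and using Poisson summation gives (9). Moreover $\Theta(x\mp ia)=\sin(\varphi(x)\mp im)$, that is,

$$e^{aD}Y=e^mu-e^{-m}\bar u,\qquad e^{-aD}Y=e^{-m}u-e^m\bar u .$$

Solving for $u$ and $\bar u$ gives (8). □

It follows from (8) that

$$Y=h(D)u-h(-D)\bar u,\qquad h(\xi)=\frac{s(\xi)}{s(\xi)^2+s(-\xi)^2}.\tag{10}$$

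Since $s(|\xi|)\ge ce^{a|\xi|-m}$ and $|s^{(j)}(\xi)|\le Ca^je^{a|\xi|-m}$,

$$|h^{(j)}(\xi)|\lesssim e^{m-a|\xi|}\qquad(0\le j\le4).\tag{11}$$

### 4.2. Deviation from the lattice

Let $\delta_t(x)=\varphi(x+t)-\varphi(x)-\pi t$, and define the *defect* of $X$ by

$$\Delta=\sup_t\frac{|1-\langle e^{i\delta_t}\rangle|}{(1+|t|)^2}.$$

If $\Delta=0$, then $u=e^{i(\pi x+\varphi(0))}$. By (10), $\Theta$ is then a translate of $\sin\pi x$, so $X$ is a translate of $\mathbb Z$.

A *monomial* is a finite product $M(x)=\prod_iu(x+t_i)^{k_i}$ with integer exponents. Its *degree* is $\sum k_i$. Its *weight* is $\kappa^4R^2$, where $\kappa=1+\sum|k_i|$ and $R=1+\max|t_i|$.

A *superposition* $\Xi$ is an integral of monomials against a complex measure which does not depend on $X$. Its size $\|\Xi\|$ is the integral of the weight against the total variation of that measure. Size is submultiplicative and bounds the supremum norm. A superposition is *even* if all its monomials have even degree.

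The next lemma shows that the means of even superpositions change by at most a multiple of the defect. This is what will turn approximate inequalities into exact ones.

**Lemma 2.** *For every even superposition, $|\langle\Xi\rangle_X-\langle\Xi\rangle_{\mathbb Z}|\lesssim\|\Xi\|\,\Delta$.*

**Proof.** It suffices to treat a monomial $M$ of even degree $j$. Reducing the $\delta_{t_i}$ modulo $2\pi$ shows that

$$\Big|e^{i\sum k_i\delta_{t_i}}-1-i\sum k_i\sin\delta_{t_i}\Big|\le C\kappa\sum|k_i|(1-\cos\delta_{t_i}).$$

Hence

$$\langle M\rangle=e^{i\pi\sum k_it_i}\Big(\langle u^j\rangle+i\sum k_i\langle u^j\sin\delta_{t_i}\rangle\Big)+O(\kappa^2R^2\Delta).\tag{12}$$

For $j=0$ this proves the claim, because $|\langle\sin\delta_t\rangle|\le(1+|t|)^2\Delta$.

For $j\ne0$ the lattice mean is zero. Put $U_j=\langle u^j\rangle/j$. Applying (12) to $u(x+t)^j$, whose mean is $\langle u^j\rangle$, gives

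$$i\langle u^j\sin\delta_t\rangle=(e^{-i\pi jt}-1)U_j+O\big(|j|(1+|t|)^2\Delta\big).$$

Substituting this back,

$$\langle M\rangle=U_j\,e^{i\pi\sum k_it_i}\sum_ik_ie^{-i\pi jt_i}+O(\kappa^2R^2\Delta).\tag{13}$$

It remains to prove $|U_j|\lesssim|j|^3\Delta$. Fix a smooth even function $J_1$, supported in $[-1,1]$ and equal to 1 on $[-\frac12,\frac12]$, and let $J(\xi)=J_1(m\xi)$. For odd $k\ge1$ put

$$A(\xi)=J(\xi-\pi k),\qquad \tilde A(\xi)=A(\xi)\,s(-\xi)/s(\xi).$$

By (8), $A(D)\bar u+\tilde A(D)u=0$. The kernels of both multipliers have integral $\lesssim1$ in absolute value against $(1+|t|)^2$. Up to errors $O(k^2(1+|t|)^2\Delta)$, equations (12) and (13) give

$$\langle\bar u^k\,\bar u(\cdot+t)\rangle=-U_{-k-1}(e^{i\pi kt}+ke^{-i\pi t}),$$

$$\langle\bar u^k\,u(\cdot+t)\rangle=\begin{cases}e^{i\pi t},&k=1,\\ U_{1-k}(e^{i\pi kt}-ke^{i\pi t}),&k\ge3.\end{cases}$$

Multiply the identity $A(D)\bar u+\tilde A(D)u=0$ by $\bar u^k$ and take means. Here $A(\pi k)=1$, $A(-\pi)=\tilde A(\pi)=0$, $|\tilde A|\le1$ and $|U_{-j}|=|U_j|$. The result is $|U_2|\lesssim\Delta$, and $|U_{k+1}|\le|U_{k-1}|+m^Ck^2\Delta$ for $k\ge3$. Summation completes the proof. □

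### 4.3. Trial functions

With $J$ as above, let $w_j=J(D-\pi j)u^j$. Note that $w_0=1$. For odd $l$ and $\iota\in\{0,1\}$ define

$$g^\iota_{\omega,l}=r_l(\omega)\,e_{\omega-\iota\pi}\,Y\,w_{l+\iota},\qquad g^\iota_\omega=\sum_lg^\iota_{\omega,l}.$$

These functions vanish on $X$. By (5), both $g^0_\omega$ and $g^1_\omega$ equal $G_\infty e_\omega$ when $X=\mathbb Z$.

Their size is governed by

$$\zeta=\zeta(\omega,l)=\max\{|\omega/\pi+l|,\ |\omega|/\pi-1\}.$$

Observe that $|\omega|+|l|\le C(1+\zeta)$.

**Lemma 3.**

*(i) The function $e_{\iota\pi-\omega}\,(g^\iota_{\omega,l})^{(m)}$ is a superposition of size $\lesssim\pi^{-m}(1+\zeta)^{-m/6}$. Its degrees have the parity of $\iota$.*

*(ii) The number $(e_\omega,g^0_{\omega,l})$ is the mean of an even superposition of size $\lesssim\pi^{-2m}(1+\zeta)^{-m/6}$.*

*(iii) The conclusion of (ii) also holds for $\big(A(D)(ue_{\omega-\pi}),\,g^1_{\omega,l}\big)$, provided that $\zeta\ge3/4$ and that $A$ is real with $|A^{(j)}|\lesssim1$ for $0\le j\le4$.*

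**Proof.** Let $z=|\omega/\pi+l|$. First,

$$|r_l(\omega)|\le C\pi^{-2m}(1+\zeta)^{1-2m}.\tag{14}$$

By symmetry assume $l>0$. If $\omega+\pi l\ge0$, the sum in (5) runs over frequencies at least $\pi(1+z)$, and is at most $C\pi^{-2m}(1+z)^{1-2m}$. Together with $S/N\le\min\{1,(\pi/|\omega|)^{2m}\}$, this gives (14). If $\omega+\pi l<0$, then $|\omega|=\pi(1+\zeta)$ and $|r_l|\le S(\omega)$, which again gives (14).

Next, the kernel of a multiplier in one or two variables has absolute integral against $(1+|t|)^2$ at most $C$ times the $H^4$ norm of its symbol. This follows from the Cauchy–Schwarz inequality and Plancherel's theorem. By (10), each expression in the lemma is built from two bilinear multipliers applied to $u^{\pm1}$ and $u^{l+\iota}$. The exponents contribute a factor $C(1+\zeta)^4$ to the size.

In (i) the symbols are, up to constants of modulus one,

$$r_l\,(\omega-\iota\pi+\xi+\xi')^m\,h(\pm\xi)\,J(\xi'-\pi(l+\iota)).$$

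Put $y=|\xi|/\pi$, $z'=z+1/m$ and $E(y)=(z'+y)e^{1-y}$. By (11), these symbols and their first four derivatives are $\lesssim|r_l|\pi^m\sum_{j=0}^4E(y)^{m-j}$.

The maximum of $E$ over $y\ge0$ is $e^{z'}$ if $z'\le1$, and $ez'$ otherwise. In both cases it is at most $(1+z')^{7/4}$. Also $\|E\|_{L_2}\le C(1+z')$. By (14), the size is therefore $\lesssim\pi^{-m}(1+\zeta)^{5-m/4}$, which proves (i).

In (ii), only frequencies of $Y$ within $1/m$ of $-\pi l$ contribute to $\langle Yw_l\rangle$. The factor $J((\xi+\pi l)/2)$ may therefore be inserted. On its support the right side of (11) is bounded, so the size is $\lesssim\pi^{-2m}(1+\zeta)^{5-2m}$.

In (iii), move $A(D)$ onto $g^1_{\omega,l}$. By (11) the size is $\lesssim e^m\pi^{-2m}(1+\zeta)^{5-2m}$. Finally, $e\le(1+\zeta)^{9/5}$ for $\zeta\ge3/4$. □

## 5. The case of strong noise

**Lemma 4.** *There is an absolute constant $K$ such that theorem 1 holds for all large $m$ when $b>m^K$.*

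**Proof.** The idea is to add to the trial function a term which detects variations in the sampling density.

*The additional term.* Let $f$ be $\varphi'-\pi$ truncated to the range $[-1,1]$, and put

$$\eta=P*f,\qquad \Delta_*=\langle f\,(\varphi'-\pi)\rangle .$$

Then $\langle f^2\rangle\le\Delta_*$, $\langle|\varphi'-\pi-f|\rangle\le\Delta_*$ and $\langle f^2\varphi'\rangle\le C\Delta_*$.

Split $\delta_t=\delta'+\delta''$ into the integrals of $f$ and of $\varphi'-\pi-f$ from $x$ to $x+t$. Since $\langle\delta_t\rangle=0$ and $|e^{i\delta_t}-1-i\delta_t|\le\frac12\delta'^2+2|\delta''|$, it follows that $\Delta\le\Delta_*$.

Every even superposition satisfies

$$|\langle f\,\Xi\rangle|\lesssim\|\Xi\|\,\Delta_* .\tag{15}$$

Indeed, a monomial of degree $j$ differs from a unimodular constant times $u^j$ by $O(\kappa R\sqrt\Delta)$ in root mean square. Further, $\langle fu^j\rangle=\langle(\varphi'-\pi)u^j\rangle+O(\Delta_*)$. The last mean is $0$ for $j=0$ and $-\pi\langle u^j\rangle$ otherwise, so lemma 2 applies.

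Now $\langle\eta\rangle=\langle f\rangle=O(\Delta_*)$ and $\langle\mu\eta\rangle=\langle f\,P*\mu\rangle$. Insert (9). The term $k=0$ gives $\langle f\rangle+\Delta_*/\pi$, and by (15) the other terms total $o(1)\Delta_*$. Also $\eta^2\le P*f^2$ and $P*\mu\le C\varphi'$. Hence

$$\langle\mu\eta\rangle-\langle\eta\rangle=\big(\pi^{-1}+o(1)\big)\Delta_*,\qquad\langle\mu\eta^2\rangle\le C\Delta_* .\tag{16}$$

*The gain.* For $\psi=e_\omega$ use the trial function $\nu e_\omega+\chi g^0_\omega-\epsilon e_\omega\eta$. Here $\epsilon=c_0\chi(\omega)\pi^{-2m}$ for $|\omega|\le\pi/2$, and $\epsilon=0$ otherwise. Since $\alpha\nu=\chi S/N$, its value in (2) is the expression (6), with $g=g_\omega^0$, plus

$$2\epsilon\chi\Big[\frac SN\langle\mu\eta\rangle-\langle\eta\rangle+\operatorname{Re}(e_\omega\eta,g^0_\omega)_m\Big]-\epsilon^2\Big[(e_\omega\eta,e_\omega\eta)_m+\alpha\langle\mu\eta^2\rangle\Big].\tag{17}$$

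Let $|\omega|\le\pi/2$. Then $S/N=1-o(1)$, and $\zeta\ge1/2$ for every $l$. The symbol $(\omega+\xi)^m/\cosh a\xi$ is bounded by $2\pi^m$ and has $H^4$ norm $\lesssim\pi^m$. Moving this multiplier from $f$ to the other factor, lemma 3(i) and (15) give $(e_\omega\eta,g_\omega^0)_m=o(1)\Delta_*$.

By (16), the first bracket in (17) is thus $(\pi^{-1}+o(1))\Delta_*$. Since $\alpha\le\pi^{2m}$, the second is at most $C\pi^{2m}\Delta_*$. For a small absolute $c_0$, expression (17) is at least $c\chi^2\pi^{-2m}\Delta_*$.

Put $p=b^{-1/2m}<1$. On $|\omega|\le\pi$ one has $S\le N\le3S$, so $\chi$ is comparable to $\min\{1,(\pi p/|\omega|)^{2m}\}$. The integral of (17) is therefore at least $cp\,\pi^{-2m}\Delta_*$.

*The loss.* By lemmas 2 and 3, the integral of (6) differs from its lattice value $2\pi\tau_m(\alpha)$ by

$$\lesssim\pi^{-2m}\Delta\int\chi^2\sum_l(1+\zeta)^{-m/6}\,d\omega .$$

If $\omega\equiv\pm\pi x\pmod{2\pi}$ with $0\le x\le1$, then $1+\zeta\ge2-x$. For fixed $x$, the number of such pairs $(\omega,l)$ with $\zeta\le r$ is $O((1+r)^2)$. The last integral is consequently at most

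$$C\int_0^1\min\{1,(p/x)^{4m}\}\,(2-x)^{-m/7}\,dx\le Cp\,(2-p)^{-m/7},$$

where the inequality uses that $x(2-x)$ increases on $[0,1]$.

If $b>m^K$ and $m$ is large, then $(2-p)^{-m/7}\le m^{-K/15}$. Altogether,

$$T_\alpha(X)-\tau_m(\alpha)\ge p\,\pi^{-2m}\big(c-m^{C-K/15}\big)\Delta_* ,$$

with $c$ and $C$ independent of $K$. Take $K=15(C+1)$. The right side is then positive unless $\Delta=0$. □

## 6. The case of weak noise

From now on $0\le b\le m^K$. This range contains exact measurements, and also the transition between smoothing and interpolation.

### 6.1. Changing the basis

Fix a smooth non-decreasing $\beta\ge0$ such that $\beta(\omega)^2+\beta(-\omega)^2=1$, $\beta=0$ on $(-\infty,-\frac12]$ and $\beta(-\frac14)>0$. Put $A=\beta\chi$.

On $[-\pi,\pi]$,

$$\frac1N=\frac{\omega^{2m}}{1+\sum_{k\ne0}\big(\omega/(\omega+2\pi k)\big)^{2m}},$$

so $1/N$ and its first four derivatives are $\lesssim\pi^{2m}$. Since $\chi=(1+b\pi^{-2m}/N)^{-1}$, it follows that $|A^{(j)}|\lesssim1$ for $0\le j\le4$.

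The integrand defining $F$ is even, so $\chi^2$ may be replaced there by $2A^2$. Because $|u|=1$, the functions $ue_v$ with $v\in\theta+2\pi\mathbb Z/n$ form an orthonormal basis of $\mathcal H_\theta$. Computing the trace of $A(D)G_\infty A(D)$ in this basis gives

$$F(X)=\frac1\pi\int(\psi_v,G_\infty\psi_v)\,dv,\qquad\psi_v=A(D)(ue_v).$$

For $\psi_v$ use the trial function $A(\omega)g^1_\omega$ with $\omega=\pi+v$. This choice is exact for $X=\mathbb Z$.

Call the terms with $l=-1$ and $|v|\le3\pi/4$ *principal*. They equal $\rho(v)e_vY$, where $\rho(v)=\chi(\pi+v)\,r_{-1}(\pi+v)$. Taken alone, they contribute

$$F_0(X)=\frac1\pi\int_{|v|\le3\pi/4}\big[2\rho\operatorname{Re}(\psi_v,e_vY)-\rho^2(e_vY,e_vY)_m\big]dv .$$

Every other term with $A(\omega)\ne0$ has $\zeta\ge3/4$. This is clear for $l=-1$. For $l\ge1$ it follows from $\omega>-\frac12$. For $l\le-3$, either $\omega\ge7\pi/4$ or $\omega+\pi l\le-5\pi/4$.

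By lemma 3, the contribution of these terms, including their cross products with the principal ones, is the mean of an even superposition of size at most $e^{-cm}\pi^{-2m}$. Lemma 2 then yields

$$F(X)-F(\mathbb Z)\ge F_0(X)-F_0(\mathbb Z)-e^{-cm}\pi^{-2m}\Delta .\tag{18}$$

### 6.2. The principal part

Let $\sigma(\xi)=|\hat u(\xi)|^2$, where $\hat u(\xi)$ are the Fourier coefficients of $u$. Since $u$ is unimodular,

$$\sum\sigma(\xi)=1,\qquad\sum\xi\,\sigma(\xi)=\langle\varphi'\rangle=\pi .\tag{19}$$

With integrals over $|v|\le3\pi/4$, define

$$\Lambda(\xi)=\frac1\pi\int\rho(v)A(\xi+v)\,dv,\qquad
\Pi(\xi)=\frac1\pi\int\rho(v)^2\big[(\xi+v)^{2m}+(\xi-v)^{2m}\big]dv .$$

By (8),

$$(\psi_v,e_vY)=\sum_\xi A(\xi+v)s(\xi)|\hat Y(\xi)|^2 .$$

All these terms are non-negative, since $A(\xi+v)\ne0$ forces $\xi>-\pi$. Drop those with $\xi<0$. In $(e_vY,e_vY)_m$, use that $|\hat Y|$ is even. This gives

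$$F_0(X)\ge\sum_{\xi\ge0}\sigma(\xi)\Big[\frac{2\Lambda(\xi)}{s(\xi)}-\frac{\Pi(\xi)}{s(\xi)^2}\Big],\tag{20}$$

with equality for $X=\mathbb Z$. The right side is linear in $\sigma$, so it can be estimated using (19) and a tangent line at $\xi=\pi$.

Introduce $y=a(\xi-\pi)$ and $t=av$, and put

$$\varrho(t)=\frac1{2\cosh2t+b},\qquad \chi_*=1-b\varrho=2\varrho\cosh2t,\qquad
\Lambda_*(y)=\int_{\mathbb R}\varrho(t)\chi_*(t+y)\,dt .$$

Let $I=\pi^{-2m}\Lambda_*(0)/m$. Since $b\le m^K$, one has $I\ge m^{-C}\pi^{-2m}$. Write the bracket in (20) as $I\,W(y)$ for $y\ge-m$, and let $\gamma(y)=e^{-y}-1+y$.

**Lemma 5.** *One has $W(0)=1+o(1)$. Moreover, there is a number $\ell=-2+o(1)$ such that*

$$W(y)\ge W(0)+\ell y+c\,\gamma(y)\qquad(y\ge-m).$$

**Proof.** For $|v|\le3\pi/4$, equation (5) gives

$$r_{-1}(\pi+v)=\frac{1+o(1)}{(\pi+v)^{2m}+(\pi-v)^{2m}},\qquad\text{so}\qquad \rho\le2\pi^{-2m}e^{-4|t|/3}.$$

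For $y\ge-m$,

$$s(\xi)=e^y(1+o(1)),\qquad(\xi\pm v)^{2m}\le\pi^{2m}e^{2y+2|t|}.$$

For bounded complex $y$ the first relation still holds, and the second holds in modulus with $|y|$ in place of $y$. It follows that the range $|t|>\log^2m$ contributes $o(I)$ to $\Lambda$ and to $\Pi/s^2$. This is true uniformly for $y\ge-m$, and in $C^2$ on bounded intervals of $y$.

For $|\operatorname{Re}t|\le2\log^2m$ and $|\operatorname{Im}t|\le\frac14$,

$$\pi^{2m}N(\pi+t/a)=(1+o(1))\,2\cosh2t .$$

In this region $\operatorname{Re}\cosh2t\ge c\cosh(2\operatorname{Re}t)$. Therefore, uniformly in $b$,

$$\chi(\pi+t/a)=(1+o(1))\chi_*(t),$$

and for real $t$ in this region, $\rho=(1+o(1))\pi^{-2m}\varrho(t)$. Also $|\chi_*(t+y)|\le Ce^{2|y|}\chi_*(t)$ for real $t$ and $|\operatorname{Im}y|\le\frac14$.

Integrate over $|t|\le\log^2m$ and apply Cauchy's estimates in $y$. Since $\int2\varrho^2\cosh2t\,dt=\Lambda_*(0)$, the result is

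$$\frac{\Lambda}{I}=\frac{\Lambda_*(y)}{\Lambda_*(0)}+o(1),\qquad\frac{\Pi}{Is^2}=1+o(1),\tag{21}$$

in $C^2$ on each bounded interval. The same estimates give $\Pi/(Is^2)\le C$ for all $y\ge-m$.

The effect of the noise has a favourable sign. By the Cauchy–Schwarz inequality,

$$\Lambda_*(y)-\Lambda_*(0)=b\int\varrho(t)\big[\varrho(t)-\varrho(t+y)\big]dt\ge0 .$$

Hence

$$W_1(y)=W(y)-\frac{2(\Lambda_*(y)-\Lambda_*(0))}{s(\xi)\Lambda_*(0)}$$

satisfies $W_1\le W$ and $W_1(0)=W(0)$. By (21), $W_1\to2e^{-y}-1$ in $C^2$ on bounded intervals. Set $\ell=W_1'(0)$. On any fixed interval $|y|\le y_0$ one has $W_1''\ge e^{-y}=\gamma''$ for large $m$, which proves the claim there.

For $y>y_0$ it is enough to use $W\ge-C$ and $\gamma(y)\le y$.

For $-m\le y\le0$ and $-\frac14\le v\le0$, one has $|\xi+v|\le\pi+v$. Thus $A(\xi+v)\ge\beta(-\frac14)\chi(\pi+v)$. Integrating over these $v$ gives $\Lambda\ge cI$, and so $W\ge ce^{-y}-C$. This proves the claim for $y<-y_0$, when $y_0$ is a sufficiently large absolute constant. □

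**Proof of theorem 1.** By lemma 4 it remains to treat $b\le m^K$. Equations (19) and (20) and lemma 5 give

$$\frac{F_0(X)-F_0(\mathbb Z)}I\ge c\sum_{\xi\ge0}\sigma\,\gamma(y)-3\sum_{\xi<0}\sigma\,|y| .\tag{22}$$

If $\xi>0$ has coordinate $y$, then $-\xi$ has coordinate $-(y+2m)$, and by (8)

$$\sigma(-\xi)=\sigma(\xi)\frac{\sinh^2y}{\sinh^2(y+2m)}.$$

Moreover,

$$(y+2m)\frac{\sinh^2y}{\sinh^2(y+2m)}\le Cme^{-m}\gamma(y)\qquad(y\ge-m).$$

Indeed, the left side is at most $Cme^{-4m}y^2$ for $|y|\le1$, at most $C(y+2m)e^{-4m}$ for $y>1$, and at most $Cme^{-4(y+m)}$ for $-m\le y<-1$.

The second sum in (22) is therefore $o(1)$ times the first. With $d(x)=\min\{x^2,|x|\}$, the right side of (22) is at least $c\sum_\xi\sigma\,d(y)$, the sum now running over all frequencies.

On the other hand, by (19),

$$\langle e^{i\delta_t}\rangle-1=\sum_\xi\sigma(\xi)\big[e^{it(\xi-\pi)}-1-it(\xi-\pi)\big].$$

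This gives $\Delta\le2\sum\sigma\,d(\xi-\pi)\le2\sum\sigma\,d(y)$. Combining this with (7), (18) and the lower bound on $I$,

$$T_\alpha(X)-\tau_m(\alpha)\ge\pi^{-2m}\big(m^{-C}-e^{-cm}\big)\Delta .$$

For large $m$ the right side is positive unless $\Delta=0$, in which case $X$ is a translate of $\mathbb Z$. □

## 7. Optimal sampling on an interval

In this section $m\ge m_0$ is fixed, constants may depend on $m$, and $l$ is again the number of samples.

**Theorem 2.** *Let $m\ge m_0$, $\lambda>0$ and $\alpha=1/(\lambda l^{2m-1})$. For every choice of $l$ points in $[0,1]$, repetitions allowed, the variance (1) satisfies*

$$\int_0^1V_x\,dx\ge\tfrac12\,\alpha\,\tau_m(\alpha).$$

*If $\varepsilon=\max\{1/l,(\lambda/l)^{1/2m}\}\le1/m$, the points $(i-\frac12)/l$ attain this bound within a factor $1+C_m\varepsilon$.*

**Proof.** Rescale to $[0,l]$. Then $V_x=\frac\alpha2\tilde V(lx)$, where $\tilde V(x)=\sup f(x)^2/Q(f)$ and

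$$Q(f)=\int_0^l[f^{(m)}]^2+\alpha\sum_if(lx_i)^2 .$$

Repeating the points with period $l$ and extending the integral to $\mathbb R$ can only increase the denominator. Hence $\tilde V\ge V$, and theorem 1 gives the lower bound.

Now take the midpoints, and let $L=\max\{1,\alpha^{-1/2m}\}=\varepsilon l$. Let $Q_B$ denote the part of $Q$ carried by a half-open interval $B$ of length $mL$. Every half-open subinterval of length $m$ contains $m$ samples. The Poincaré inequality on these subintervals, followed by interpolation of derivatives, gives

$$\sum_{k\le m}L^{2k-2m}\int_B[f^{(k)}]^2\le CQ_B(f).\tag{23}$$

In particular $\tilde V\le CL^{2m-1}$. Also $\tau_m(\alpha)\ge cL^{2m-1}$, because its integrand is at least $1/(\omega^{2m}+\alpha)$ and $\tau_m(\alpha)\ge\tau_m(\infty)>0$.

Let $f$ minimize $Q$ subject to $f(x)=1$, and let $E(r)$ be its energy to the right of $x+r$. Suppose $x+r+mL\le l$, and cut $f$ off smoothly between $x+r$ and $x+r+mL$. Minimality and (23) give

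$$E(r)\le C\,[E(r)-E(r+mL)].$$

Hence $E(r)\le Ce^{-cr/L}Q(f)$. The same holds on the left.

If $x$ is at distance $r\ge mL$ from the nearer endpoint, cutting off on both sides produces a trial function on the line. It shows that $\tilde V(x)\le(1+Ce^{-cr/L})V(x)$. Therefore

$$\int_0^l\tilde V\le l\tau_m(\alpha)+CL^{2m}\le l\tau_m(\alpha)(1+C\varepsilon).\qquad\square$$

**Theorem 3.** *Let $m\ge m_0$. Let $\mathcal E_l$ be the infimum, over all fixed designs of $l$ points and all estimators, of the mean squared $L_2[0,1]$ error in recovering $(m-1)$-fold integrated Brownian motion from its exact values at those points. Then*

$$\mathcal E_l=\tau_m(\infty)\,l^{1-2m}\big(1+O(1/l)\big),$$

*and equally spaced points attain this asymptotic formula. Moreover, as $m\to\infty$,*

$$(2m-1)\,\pi^{2m}\,\tau_m(\infty)\longrightarrow\frac\pi2 .$$

**Proof.** The best estimator is the conditional mean. Its error variance at $x$ is the supremum of $f(x)^2$ over functions $f$ which vanish on the design, have an $m$-fold zero at $0$, and satisfy $\int_0^1[f^{(m)}]^2\le1$. Dropping the condition at $0$, the proof of theorem 2 with $\alpha=\infty$ and $L=1$ gives the upper bound.

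For the lower bound, add $m$ distinct points in $[0,\delta]$ to the design and repeat it with period 1. By theorem 1 and scaling, the mean of the resulting variance $V_\delta$ is at least $\tau_m(\infty)(l+m)^{1-2m}$.

By Rolle's theorem, the normalized trial functions are bounded in $H^m[0,1]$, uniformly in $\delta$. They are therefore precompact in $C^{m-1}[0,1]$, and every limit as $\delta\to0$ has an $m$-fold zero at $0$. Thus $V_\delta$ is uniformly bounded, and $\limsup_{\delta\to0}V_\delta(x)$ is at most the error variance at $x$. Fatou's lemma gives $\mathcal E_l\ge\tau_m(\infty)(l+m)^{1-2m}$.

Finally, take $b=0$ in section 6. Then $\tau_m(\infty)=F(\mathbb Z)=IW(0)+O(e^{-cm}\pi^{-2m})$, and $\Lambda_*(0)=\int dt/(2\cosh2t)=\pi/4$. □

The covariance eigenvalues of this process are asymptotic to $(\pi k)^{-2m}$ [4]. The best $l$ linear measurements of any kind therefore leave a mean squared error asymptotic to $\pi^{-2m}l^{1-2m}/(2m-1)$. By theorem 3, the price of being restricted to point values tends to the factor $\pi/2$, when first $l$ and then $m$ tend to infinity.

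## 8. Summary

For roughness terms of all sufficiently high orders, equal spacing minimizes the overall uncertainty among periodic sampling sets of a given density. This holds at every noise level, and the minimizer is unique up to translation. For these orders, any advantage of repeated or clustered samples on an interval is bounded by the boundary correction in theorem 2.

The size of $m$ is used to separate one pair of aliased frequencies from the rest and to absorb polynomial factors. The argument does not decide the orders $2\le m<m_0$. In particular, it does not cover the second-order term used in [5].
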